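# Multi-point duality for vectorial and higher-order non-convex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem
$$\mathcal I:=\inf\Big\{\int_\Omega f(x,u,\nabla u,\dots,\nabla^r u)\,dx\Big\},\qquad u:\Omega\subset\mathbb R^N\to\mathbb R^m,$$
on a bounded Lipschitz domain, under homogeneous linear boundary conditions and possibly a mass constraint. The integrand is coercive, with growth of order $p\ge2$. We introduce linear programs $\mathcal I_k^*$ whose unknowns are null Lagrangians depending on $k$ points of the graph of $u$ and of its derivatives. We prove that $\mathcal I_k^*\uparrow\mathcal I$ for every continuous such $f$, with no convexity assumption. The same holds if $f$ is l.s.c. and convex in $\nabla^ru$. If $p=2$ and $f$ is uniformly convex in $\nabla^ru$, with uniformly controlled second derivatives, then $\mathcal I_k^*=\mathcal I$ for a finite $k$ and the dual problem has a solution. When $N\ge2$ and $(m,r)\ne(1,1)$, no single $k$ works for all these integrands.

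## 1. Introduction

This note develops a duality theory for integral functionals
$$E(u):=\int_\Omega f(x,u,\nabla u,\dots,\nabla^ru)\,dx,\qquad u:\Omega\to\mathbb R^m, \tag{1}$$
in which $m$ and $r$ are arbitrary and $f$ may be non-convex in all its arguments.

For $m=r=1$ and integrands convex in the gradient, Bouchitté and Fragalà [4,5] showed that $\inf E$ is the value of a linear program over divergence-free fields on $\Omega\times\mathbb R$ (see also [1,18]). They raised two questions: whether the dual problem has a solution, called a calibration, and whether the method extends to integrals involving the Hessian.

The direct generalization of their program is dual to the relaxation by occupation measures [6,9]. It is exact for scalar problems convex in the gradient [14] and for jointly convex problems [13]. It can fail in each of the following situations:

– *vector-valued problems*, even with $f$ convex in the gradient, because a two-valued map may cost less than every function [14];

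– *problems with microstructure*, such as two incompatible wells [9]; adding the classical null Lagrangians [2], namely the minors, gives the polyconvex envelope, which is in general smaller than the quasiconvex one;

– *problems with integral constraints* [14].

One can also discretize first and relax afterwards [8], but the resulting lower bounds concern the discrete problem. We know of no earlier duality by null Lagrangians which is exact for general integrands.

Our approach is to let a calibration depend on several points of the same graph. This gives a linear program $\mathcal I^*_k$ for each number $k$ of points. For coercive integrands with $p$-growth, $p\geq2$, we prove the following.

– There is no duality gap as $k\to\infty$, if $f$ is continuous, or l.s.c. and convex in $\nabla^ru$ (Theorem 2.1). In particular, multi-point null Lagrangians recover the quasiconvex envelope.

– If $p=2$ and $f$ is uniformly convex in $\nabla^ru$ and satisfies the $C^2$ bounds (14), then finitely many points suffice and a calibration exists (Theorem 3.3). Minimizers need not be unique, nondegenerate or smooth. This gives a pointwise necessary and sufficient condition for global minimality.

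– If $N\ge2$ and $mr\geq2$, then for every $k$ some energy $\int|\nabla^ru|^2+W(x,u)$ with smooth $W$ has a gap at level $k$ (Theorem 3.4). Thus the extension to the Hessian fails with one point, and holds with a number of points that depends on the integrand.

We do not treat exponents $p<2$ or boundary energies, both of which are allowed in [4]. Our calibrations are Borel functions, and we claim no further regularity.

The programs $\mathcal I_k^*$ are a continuum analogue of the Sherali–Adams hierarchy [19]. The proofs use a square function of Dorronsoro's type [7], a version of the determining nodes of Foias and Temam [10], and Tseitin's parity systems, as used in proof complexity [12]. Other borrowed tools are credited where they appear.

## 2. The duality result

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, normalized so that $|\Omega|=1$, and let $2\le p<\infty$. We write
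$$Ju:=(u,\dots,\nabla^{r-1}u)\in T,\qquad Du:=\nabla^ru\in Z,\qquad ju:=(Ju,Du),\qquad \|u\|^2:=\int_\Omega|ju|^2.$$
Here $T$ and $Z$ are the corresponding Euclidean spaces of symmetric tensors, and $\xi=(t,z)$ is the variable in $T\times Z$.

Let $V$ be a closed subspace of $W^{r,p}(\Omega;\mathbb R^m)$ containing $W_0^{r,p}$. The admissible class $\mathcal A$ is either $V$ or $\{u\in V:\int_\Omega u=0\}$. We assume that, for some $\alpha,\beta,\delta>0$,
$$\alpha|\xi|^p-\delta\le f(x,\xi)\le\beta(1+|\xi|^p)\qquad\text{on }X:=\Omega\times T\times Z, \tag{2}$$
and we set $\mathcal I:=\inf_{\mathcal A}E$.

For a Borel function $L:X^k\to\mathbb R$, put
$$\langle L,u\rangle:=\int_{\Omega^k}L\big(x_1,ju(x_1);\dots;x_k,ju(x_k)\big)\,dx_1\cdots dx_k.$$
We call $L$ a *$k$-point null Lagrangian* if this integral converges absolutely for all $u\in\mathcal A$ and does not depend on $u$. Such functions form a vector space $\mathcal N_k$, independent of $f$. The dual problem is
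$$\mathcal I_k^*:=\sup\Big\{\langle L,0\rangle\ :\ L\in\mathcal N_k,\quad L\le\frac1k\sum_{i=1}^kf(x_i,\xi_i)\ \text{ on }X^k\Big\}. \tag{3}$$
Integrating the constraint gives $\mathcal I_k^*\le\mathcal I$.

**Theorem 2.1.** *Assume (2), with $p\ge2$. Suppose that $f$ is continuous, or that $f$ is lower semicontinuous and convex in $z$. Then $\mathcal I_k^*$ is nondecreasing in $k$, and*
$$\mathcal I=\lim_{k\to\infty}\mathcal I_k^*.$$

**Remark 1.** Let $r=1$ and $\mathcal A=W_0^{1,p}$. If $m=1$ and $\sigma=(\sigma^x,\sigma^t)$ is a smooth, bounded, divergence-free field, then $L=\sigma^x\cdot z-\sigma^t$ belongs to $\mathcal N_1$. The constraint in (3) becomes $\sigma^t\ge f_z^*(x,t,\sigma^x)$ and the objective is $-\int\sigma^t(x,0)\,dx$, as in [4].

For any $m$, an example with two points is
$$L=\psi(x_1,t_1,z_1)\cdot\big(t_1-z_2\nabla\Gamma(x_1-x_2)\big),$$
where $\Gamma$ is the fundamental solution of the Laplacian and $\psi$ is bounded. It records that $u$ has a single value at $x_1$, determined by its gradient elsewhere.

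**Remark 2.** If $V=W_0^{r,p}$, the lower bound in (2) may be weakened to $\alpha|z|^p-\delta$. Indeed,
$$\operatorname{div}(x|\nabla^iu|^p)\ge\tfrac N2|\nabla^iu|^p-C|\nabla^{i+1}u|^p.$$
Adding $\sum_{i<r}\varepsilon^{r-i}\operatorname{div}(x|\nabla^iu|^p)$ to $f$, with $\varepsilon$ small, therefore restores (2). This changes neither $E$ nor $\mathcal I_k^*$, and it preserves the other hypotheses of Theorems 2.1 and 3.3.

**Remark 3.** A continuous $g:Z\to\mathbb R$ is *quasiconvex* if $\int(g(A+D\varphi)-g(A))\,dx\ge0$ for all $A\in Z$ and $\varphi\in C_c^\infty(\mathbb R^N;\mathbb R^m)$. Take any continuous coercive $g$ with $p$-growth, and apply Theorem 2.1 to $f=g(A+z)$ on $W_0^{r,p}$. We find that the quasiconvex envelope of $g$ at $A$ equals $\sup_k\mathcal I_k^*$.

### 2.1. Inequalities with finitely many points

A functional $F:\mathcal A\to\mathbb R$ is *$k$-positive* if $F=\langle P,\cdot\rangle$ for some Borel density $P\ge0$ on $X^k$. It is then also $(k+1)$-positive. Taking $L=\frac1k\sum f(x_i,\xi_i)-P$ shows that
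$$\mathcal I_k^*=\sup\{c\in\mathbb R:\ E-c\text{ is }k\text{-positive}\}. \tag{4}$$
In particular $\mathcal I^*_k$ is nondecreasing.

We write $F\succeq F'$ if $F-F'$ is $k$-positive for some $k$. This relation is transitive, additive, and stronger than $F\ge F'$. Identities between functionals may be used freely. Inequalities may be used when they hold pointwise in the jets at boundedly many points. We shall also use two rules.

*Translation.* If $F$ is $k$-positive and $w\in\mathcal A$, then so is $F(\cdot-w)$, with a density which is Borel in $w$. Here $jw(x)$ is defined as the limit of its averages over balls, and as $0$ when there is no limit.

*Sampling.* Let $\omega$ be a parameter with a $\sigma$-finite distribution. Given $\omega$, let $y$ be a tuple of at most $l$ points of $\Omega$ with absolutely continuous law. Let $F_{\omega,y,\eta}$ be $k$-positive functionals with jointly Borel densities. Then
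$$u\mapsto\mathbb E\,F_{\omega,y,ju(y)}(u)$$
is $(k+l)$-positive whenever it is finite, where $\mathbb E$ denotes integration in $(\omega,y)$.

The second rule is Tonelli's theorem. The set where the resulting density is infinite is negligible along each $u$, and we redefine the density as $0$ there. In all families over which we average, the number of points is bounded and the densities are Borel by construction.

### 2.2. A comparison across scales

In this subsection $v=\zeta u$, extended by zero to $\mathbb R^N$, where $\zeta\in C_c^\infty(\Omega)$ is fixed. If $V=W_0^{r,p}$ we also allow $v=u$. Functionals of $v$ are regarded as functionals of $u$, and sample points outside $\Omega$ count as parameters.

Fix $0\le\psi\in C_c^\infty(\mathbb R^N)$ with $\sum_{i\in\mathbb Z^N}\psi(\cdot-i)=1$. Fix small closed balls in $(0,1)^N$ such that any choice of one point in each ball is unisolvent for polynomials of degree at most $r$. For each $i\in\mathbb Z^N$, choose independent uniform points in the translates of these balls by $i$, and let $\pi_i$ be the polynomial interpolating $v$ at those points. Set
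$$Sv:=\sum_i\psi(\cdot-i)\,\pi_i.$$

Let $S_h$ be the operator obtained by transporting this construction, together with the grid of unit cubes, by the map $x\mapsto hO(x+a)$. Here $O\in O(N)$ and $a\in[0,1)^N$ are uniform and independent. The law of $S_h$ and its grid is invariant under rigid motions. Operators at different scales are taken independent.

The operator $S_h$ reproduces polynomials of degree at most $r$, and $|\nabla^iS_hv(x)|\le Ch^{-i}\sup_{B(x,Ch)}|v|$ for $i\le r+1$. By Taylor's formula, a plane wave $e(x)=\exp(\sqrt{-1}\,\kappa\cdot x)$ with $|\kappa|=1$ therefore satisfies, for $i\le r+1$,
$$|\nabla^i(S_he-e)|\le Ch^{r+1-i}\quad(h\le1),\qquad|\nabla^iS_he|\le Ch^{-i}\quad(h\geq1). \tag{5}$$

We shall meet quadratic forms $q_h(v)=\mathbb E\int_{\mathbb R^N}|T_hv|^2$, where $T_hv(x)$ consists of random linear combinations of finitely many samples of $v$ and of derivatives of $v$ at $x$. They act in the same way on each component of $v$. Their mean densities are invariant under rigid motions, and scale like $|Dv|^2$ when $x$ and $h$ are dilated together. For such forms, Fubini's and Plancherel's theorems give
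$$q_h(v)=\int\mu(h|\kappa|)\,|\kappa|^{2r}|\hat v(\kappa)|^2d\kappa,\qquad\mu(h):=\mathbb E|T_he(0)|^2.$$
Hence we have the exact identity
$$\int_0^\infty q_h(v)\frac{dh}h=\Big(\int_0^\infty\mu(h)\frac{dh}h\Big)\int|Dv|^2. \tag{6}$$
The formula for $q_h$, together with (5) and dominated convergence, also gives
$$\lim_{h\to0}\mathbb E\int|D(S_hv-v)|^2=0,\qquad\lim_{h\to\infty}\mathbb E\int|DS_hv|^2=0. \tag{7}$$

The next result compares $v$ with a smooth function built from finitely many of its values. Infinitely many scales are involved, but the number of points stays bounded.

**Proposition 2.2.** *Let $G:\mathbb R^N\times Z\to\mathbb R$ be continuous, and $C^1$ and quasiconvex in $z$, with*
$$|G_z(x,z)-G_z(x',z')|\le\Lambda\big(|z-z'|+\lambda|x-x'|\big).$$
*Let $K\ge3$ and $h_0>0$, and assume one of the following:*

(a) *$G(x,\cdot)=0$ for $x\notin\Omega$, and $h_0\le1$;*

(b) *$G$ is independent of $x$, $\lambda=0$, $G(0)=0$ and $G_z(0)=0$.*

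*Let $w=S_hv$, where $h$ has law $dh/(h\log K)$ on $[h_0/K,h_0]$. Then*
$$\int G(x,Dv)+\frac{C\Lambda}{(\log K)^{1/(2r)}}\int|Dv|^2+C\Lambda\lambda^2h_0^2\ \succeq\ \mathbb E\int G(x,Dw), \tag{8}$$
*with at most $CK^N$ points. Moreover, if $h_0\le1$,*
$$\mathbb E\int|J(v-w)|^2\preceq Ch_0^2\int|Dv|^2. \tag{9}$$
*The constant $C$ depends only on $N,m,r,\Omega$.*

**Proof.** Put $\theta:=(\log K)^{-1/(2r)}$.

*Step 1: two consecutive scales.* Fix $h\le h_0$ and set
$$W:=S_hv,\qquad\varphi:=S_{h/K}v-S_hv,\qquad b^2:=h^2|\nabla DW|^2+\sum_{i<r}h^{2(i-r)}|\nabla^i\varphi|^2.$$
Both $W$ and $\varphi$ are smooth and compactly supported. The remainder $R_{x,A}(B):=G(x,A+B)-G(x,A)-G_z(x,A)\cdot B$ satisfies
$$|R_{x,A}(B)|\le\Lambda|B|^2,\qquad|R_{x,A}(B)-R_{x',A'}(B)|\le2\Lambda\big(|A-A'|+\lambda|x-x'|\big)|B|.$$
One integration by parts gives
$$\int\big(G(x,DW+D\varphi)-G(x,DW)\big)=\sum_Q\Delta_Q,$$
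where $Q$ runs over the cubes of the grid of $S_h$, and
$$\Delta_Q:=\int_Q\Big(R_{x,DW}(D\varphi)-\operatorname{div}\big(G_z(x,DW)\big)\cdot\nabla^{r-1}\varphi\Big).$$

We estimate $\Delta_Q$ from below. The divergence term has integral at most $C\Lambda\int_Q(b^2+\lambda^2h^2)$ in absolute value.

Let $x_Q$ be the centre of $Q$ and $A_Q$ the mean of $DW$ on $Q$. By the Poincaré and Young inequalities, replacing $R_{x,DW}$ with $R_{x_Q,A_Q}$ costs at most
$$C\Lambda\int_Q\big(\theta|D\varphi|^2+\theta^{-1}(b^2+\lambda^2h^2)\big).$$

Let $\Sigma$ be the set of points at distance less than $\theta h$ from the faces of the grid. Choose $\chi\in C_c^\infty(Q)$ equal to $1$ on $Q\setminus\Sigma$, with $|\nabla^i\chi|\le C(\theta h)^{-i}$. Quasiconvexity gives $\int_QR_{x_Q,A_Q}(D(\chi\varphi))\ge0$. Replacing $\varphi$ with $\chi\varphi$ costs at most $C\Lambda\int_{Q\cap\Sigma}(|D\varphi|^2+\theta^{-2r}b^2)$.

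Altogether,
$$\Delta_Q+C\Lambda\int_Q(\theta+\mathbf 1_\Sigma)\big(|D\varphi|^2+\theta^{-2r}b^2\big)+C\Lambda\theta^{-1}\lambda^2h^2|Q|\ \ge\ 0.$$
The left side depends on at most $CK^N$ samples of $v$, and the inequality holds for all values of these samples. The last term is needed only in case (a), and only for cubes meeting $\Omega$. Define
$$\mathcal G_h:=\mathbb E\int G(x,DS_hv),\qquad q_h:=\mathbb E\int(\theta+\mathbf 1_\Sigma)\big(|D\varphi|^2+\theta^{-2r}b^2\big).$$
The sampling rule, with $Q$ among the parameters, gives
$$\mathcal G_{h/K}-\mathcal G_h+C\Lambda q_h+C\Lambda\theta^{-1}\lambda^2h^2\succeq0 \tag{10}$$
with at most $CK^N$ points. The form $q_h$ is defined for every $h>0$, and $q_h\succeq0$ with the same bound on the number of points.

*Step 2: the total error.* For the plane wave $e$, (5) gives
$$|D\varphi|\le C\min\{h,1,K/h\},\qquad b\le C\min\{h,1/h\}.$$
A given point belongs to $\Sigma$ with probability at most $2N\theta$. So (6) yields
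$$\int_0^\infty q_h\frac{dh}h=c_K\int|Dv|^2,\qquad c_K\le C\theta\,(\log K+\theta^{-2r})=2C\theta\log K.$$

*Step 3: summing the scales.* We have
$$\int_s^{h_0}(\mathcal G_{h/K}-\mathcal G_h)\frac{dh}h=\int_{s/K}^s\mathcal G_h\frac{dh}h-\int_{h_0/K}^{h_0}\mathcal G_h\frac{dh}h,$$
and $\mathcal G_h\to\int G(x,Dv)$ as $h\to0$, by (7). Integrate (10) over $(0,h_0)$ against $dh/(h\log K)$, and add the integral of $C\Lambda q_h$ over $(h_0,\infty)$. Using Step 2 and $\theta\log K\ge1$, we obtain (8).

Finally, apply (6) to
$$q_h':=\mathbb E\int\sum_{i<r}h^{2(i-r)}|\nabla^i(v-S_hv)|^2.$$
Here $\mu(h)\le C\min\{h,1/h\}^2$ by (5). Since $h_0^2h^{2(i-r)}\ge1$ for $h\le h_0\le1$ and $i<r$, this proves (9). □

### 2.3. Proof of Theorem 2.1

Adding a constant to $f$, we may assume that $f\ge\alpha|\xi|^p$.

*Step 1: regular minorants.* Let $H(z):=\sqrt{1+|z|^2}-1$, and define
$$f_n(x,t,z):=\inf_{(x',t',z')\in X}\Big\{f(x',t',z')+n\big(|x-x'|+|t-t'|+H(z-z')\big)\Big\},$$
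$$g_n(x,t,z):=\inf_{\varphi\in C_c^\infty((0,1)^N)}\int_{(0,1)^N}f_n(x,t,z+D\varphi(y))\,dy.$$
Then $0\le g_n\le f_n$ and $f_n\uparrow f$. Both $f_n$ and $g_n$ are $n$-Lipschitz in each variable, and become concave in $z$ after subtracting $n|z|^2/2$.

We use the elementary half of the relaxation theorem. For $w\in C^\infty(\mathbb R^N)$ and an open set $U\subset\Omega$, there are $\varphi_i\in C_c^\infty(U)$ with $J\varphi_i\to0$ uniformly and
$$\limsup_i\int_Uf_n(x,j(w+\varphi_i))\le\int_Ug_n(x,jw). \tag{11}$$
To construct them, fill $U$ up to small measure with small cubes, and place in each cube a rapidly periodic rescaling of an almost optimal test function. The same construction with $(x,t)$ frozen shows that $g_n$ is quasiconvex in $z$.

Moreover, $\partial_zg_n$ is $Cn$-Lipschitz in $z$ (compare [3]). Indeed, after mollification in $z$, the Hessian $B$ satisfies $B\le n\,\mathrm{Id}$. By the Legendre–Hadamard condition [16], $B$ is nonnegative on the tensors $a\otimes\kappa^{\otimes r}$, which span $Z$. So the nonnegative form $n\,\mathrm{Id}-B$ is at most $Cn$ on a fixed basis, and $|B|\le Cn$.

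*Step 2: reduction to finitely many samples.* Let $\Omega_n\Subset\Omega$ be open sets increasing to $\Omega$. We claim that for each $n$ there is a smooth random function $w$, determined by boundedly many samples of $u$, such that
$$E(u)+\frac1n(1+\|u\|^2)\succeq\mathbb E\int_{\Omega_n}\Big(g_n(x,jw)+n|J(u-w)|^2\Big). \tag{12}$$

Take $v=\zeta u$ with $\zeta=1$ near $\overline{\Omega_n}$. For small $\rho$, consider those functions $\chi_i=\psi(\cdot/\rho-i)$ whose supports meet $\Omega_n$. Their supports lie in the interior of $\{\zeta=1\}$, and their sum $\chi$ satisfies $\mathbf 1_{\Omega_n}\le\chi\le1$. Choose independent points $y_i$ with densities $\rho^{-N}\chi_i$, and set
$$G(x,z):=\sum_i\chi_i(x)\,g_n(y_i,Jv(y_i),z),$$
$$d(x):=n\sum_i\chi_i(x)\big(|x-y_i|+|Jv(x)-Jv(y_i)|\big).$$
Then $|G(x,z)-\chi(x)g_n(x,Jv(x),z)|\le d(x)$ for every $z$. Also, $G$ satisfies case (a) of Proposition 2.2, with $\Lambda=Cn$ and $\lambda=C/\rho$.

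To estimate $d$, write $U=Jv$ and $\partial_y=y\cdot\nabla$. We have the identity
$$\int|\partial_yU|^2-\int|U(\cdot+y)-U|^2=\frac12\int_0^1\!\!\int_0^1\!\!\int|\partial_yU(x+sy)-\partial_yU(x+s'y)|^2\,dx\,ds\,ds'.$$
After integration over $|y|<C\rho$, the right side is $2$-positive, because $(x,y)\mapsto(x+sy,x+s'y)$ is invertible for $s\ne s'$. Therefore
$$\mathbb E\sum_i\int\chi_i\,|U-U(y_i)|^2\preceq C\rho^{-N}\int_{|y|<C\rho}\int|U(x+y)-U(x)|^2\,dx\,dy\preceq C\rho^2\int|\nabla U|^2.$$
Since $|a|\le\rho+|a|^2/\rho$, we obtain $\mathbb E\int d\preceq C_\zeta\, n\rho\,(1+\|u\|^2)$.

Now let $w$ be as in Proposition 2.2, independent of the $y_i$. Fix $\varepsilon>0$, and write $\mathcal R:=\varepsilon(1+\|u\|^2)$. Choose first $\rho$ small, then $K$ large, then $h_0$ small. We get
$$E\succeq\mathbb E\int G(x,Dv)-\mathcal R\succeq\mathbb E\int G(x,Dw)-2\mathcal R\succeq\mathbb E\int\chi\, g_n(x,Jv,Dw)-3\mathcal R.$$
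Next, $g_n(x,Jv,Dw)\ge g_n(x,jw)-\varepsilon-n^2\varepsilon^{-1}|J(v-w)|^2$. By (9), after decreasing $h_0$, we obtain (12) with $5\mathcal R$ in place of $\frac1n(1+\|u\|^2)$. It remains to take $\varepsilon=1/(5n)$.

*Step 3: a lower bound for the dual values.* Fix $\eta>0$. For smooth $w$, the convex functional
$$\Phi_w(u):=n\int_{\Omega_n}|J(u-w)|^2+\frac{\eta\alpha}2\int_\Omega|ju|^p$$
has a unique minimizer $u_w\in\mathcal A$, which depends continuously on $Jw\in L^2(\Omega_n)$. By the Euler–Lagrange equation, $\Phi_w-\Phi_w(u_w)$ is the integral of the difference between a convex integrand and its tangent plane at $ju_w$. So it is $1$-positive.

We also have $\eta E\succeq\eta\alpha\int|ju|^p$ and $\|u\|^2\preceq1+\int|ju|^p$. For $n\ge2/(\eta\alpha)$, (12) and the sampling rule therefore give
$$(1+\eta)E+\frac2n\succeq m_n:=\inf_{u\in\mathcal A,\ w\in C^\infty(\mathbb R^N)}\Big\{\int_{\Omega_n}g_n(x,jw)+\Phi_w(u)\Big\}.$$
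By (4), and since $\eta$ is arbitrary, it suffices to prove that $\liminf m_n\ge\mathcal I$.

*Step 4: passage to the limit.* Note that $m_n\le E(0)$. By (11), we may replace $g_n$ with $f_n$ in the definition of $m_n$. Take almost minimizers $(u_n,w_n)$ along a subsequence realizing the lower limit. After a further extraction, $u_n\rightharpoonup u\in\mathcal A$ in $W^{r,p}$ and $Jw_n\to Ju$ in $L^2_{\rm loc}(\Omega)$.

Since $f_n\ge\min\{\alpha|z/2|^p,\ n(|z|/2-1)\}$, the sequence $Dw_n$ is locally equi-integrable. We may assume that it generates a Young measure $(\nu_x)$, whose barycentre is $Du$. Use $f_n\ge f_l$ on $\Omega_l$ for $n\ge l$, and let first $n$ and then $l$ tend to infinity. This gives
$$\int_\Omega\int_Zf(x,Ju,z)\,d\nu_x(z)\,dx\le\liminf m_n. \tag{13}$$
If $f$ is convex in $z$, Jensen's inequality ends the proof.

If $f$ is continuous, we use the truncation and projection argument of [11,15]. By (13), $\nu$ has a finite $p$-th moment. Fix $\zeta\in C_c^\infty(\Omega;[0,1])$, and regard $v_n:=\zeta(w_n-u)$ as a function on a large torus. Then $Dv_n-\zeta(Dw_n-Du)\to0$ in $L^1$. Thus $Dv_n$ is equi-integrable, tends weakly to $0$, and generates a Young measure with finite $p$-th moment. Truncating $Dv_n$ at levels which tend to infinity slowly enough, we obtain $z_n$ such that $|z_n|^p$ is equi-integrable and $z_n-Dv_n\to0$ in $L^1$.

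Let $\Pi$ be the $L^2$-orthogonal projection onto $r$-th gradients of periodic functions. Its Fourier multiplier is smooth and $0$-homogeneous. So $\Pi$ is of weak type $(1,1)$ and is bounded on $L^s$ for $1<s<\infty$. In particular, it preserves equi-integrability of $p$-th powers.

Write $\Pi z_n=D\tilde v_n$, where $\tilde v_n$ has mean zero. Then $|D\tilde v_n|^p$ is equi-integrable, $J\tilde v_n\to0$ in $L^p$, and $D\tilde v_n-Dv_n=\Pi(z_n-Dv_n)\to0$ in measure.

Take $\zeta'\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}\zeta$. The functions $u+\zeta'\tilde v_n$ belong to $V$. If there is a mass constraint, we restore it by adding vanishing multiples of a fixed test function. Passing to the limit in their energies gives
$$\mathcal I\le\int_\Omega\int_Zf\big(x,Ju,Du+\zeta(z-Du)\big)\,d\nu_x(z)\,dx.$$
Let $\zeta\uparrow1$, and conclude by dominated convergence and (13). □

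## 3. Optimality conditions

We call $L$ a *$k$-point calibration* if it is admissible in (3) and $\langle L,0\rangle=\mathcal I$. One exists exactly when $E-\mathcal I$ is $k$-positive.

**Proposition 3.1.** *Let $u\in\mathcal A$ and let $L$ be admissible in (3). Then $u$ is a global minimizer and $L$ is a calibration if and only if*
$$L\big(x_1,ju(x_1);\dots;x_k,ju(x_k)\big)=\frac1k\sum_{i=1}^kf(x_i,ju(x_i))\quad\text{a.e. in }\Omega^k.$$

**Proof.** The right side minus the left side is nonnegative. Its integral is $E(u)-\langle L,0\rangle$, and $\langle L,0\rangle\le\mathcal I\le E(u)$. □

Thus a single calibration characterizes all global minimizers. We construct calibrations in two cases, and then show that the number of points cannot be fixed in advance.

### 3.1. Calibrations in the strongly quasiconvex case

**Theorem 3.2.** *Let $g:Z\to\mathbb R$ have a $\Lambda$-Lipschitz gradient, and suppose that $g-\varepsilon\Lambda|z|^2$ is quasiconvex for some $\varepsilon\in(0,1]$. Let $A\in Z$, $f=g(A+z)$ and $\mathcal A=W_0^{r,2}$. Then the minimizer $u=0$ has a $k$-point calibration with $k\le\exp(C\varepsilon^{-2r})$, where $C=C(N,m,r,\Omega)$. Condition (2) is not needed here.*

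**Proof.** Put $\tilde g=g-\varepsilon\Lambda|z|^2$ and $G(z)=\tilde g(A+z)-\tilde g(A)-\tilde g_z(A)\cdot z$. Since $\int Du=0$,
$$E(u)-E(0)=\int G(Du)+\varepsilon\Lambda\int|Du|^2.$$
Repeat Step 3 of the proof of Proposition 2.2 in case (b), with $v=u$, now integrating (10) over all $h\in(0,\infty)$. By (7), $\mathcal G_h\to0$ as $h\to\infty$. So (8) holds with right side $0$ and at most $CK^N$ points. Choose $\log K=C\varepsilon^{-2r}$ with $C$ large. □

### 3.2. Calibrations in the uniformly elliptic case

We now allow any non-convex dependence on the lower-order variables, subject to smoothness bounds. Assume that $f\in C^2(X)$ and that, for some $\nu,\Lambda>0$,
$$f_{zz}\ge\nu\,\mathrm{Id},\qquad|f_{\xi\xi}|\le\Lambda,\qquad|f_{x\xi}|\le\Lambda(1+|\xi|),\qquad f_{\xi\xi}\text{ is uniformly continuous on }X. \tag{14}$$
By the *data* we mean $\Omega,\mathcal A,m,r,\alpha,\beta,\delta,\nu,\Lambda$ and a modulus of continuity for $f_{\xi\xi}$.

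**Theorem 3.3.** *Let $p=2$, and assume (2) and (14). There is a finite $k$, depending only on the data, such that $\mathcal I=\mathcal I_k^*$ and the supremum in (3) is attained.*

For example, let $W$ be a smooth multi-well potential which equals a coercive quadratic polynomial outside a bounded set. The theorem covers $\int\varepsilon|\nabla u|^2+W(u)$ for any number of components, with or without prescribed mass. It also covers $\int|\nabla^2u|^2+W(u)$ with clamped boundary conditions.

The idea is that $E$ becomes convex once finitely many moments of $u$ are known. We estimate these moments from samples, with an error controlled by the excess energy.

A *moment map* is a map $Mv=\int_\Omega\mu(x)jv(x)\,dx$ into a Euclidean space, where $\mu$ is a smooth matrix function on $\mathbb R^N$. For independent uniform points $x_1,\dots,x_n\in\Omega$, put $M_{\mathbf x}v:=\frac1n\sum_i\mu(x_i)jv(x_i)$. Then
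$$\mathbb E|M_{\mathbf x}v-Mv|^2=\frac1{2n}\iint|\mu(x)jv(x)-\mu(x')jv(x')|^2\,dx\,dx'\preceq\frac{C_M}n\|v\|^2. \tag{15}$$
The left side equals $\mathbb E|M_{\mathbf x}v|^2-|Mv|^2$, and $\mathbb E|M_{\mathbf x}v|^2\succeq0$. Hence
$$|Mv|^2+\varepsilon\|v\|^2\succeq0\qquad\text{for every }\varepsilon>0. \tag{16}$$

**Lemma A.** *For every $\varepsilon>0$ there is a moment map $M$ such that $\int_\Omega|Jv|^2\preceq\varepsilon\|v\|^2+|Mv|^2$.*

**Proof.** Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $(\chi_i)$ on $\overline\Omega$ and bounded open convex cones $\Gamma_i$ such that $(\Omega\cap\operatorname{supp}\chi_i)+\Gamma_i\subset\Omega$. Average the identity
$$Jv(x)=Jv(x+y)-\int_0^1\partial_yJv(x+sy)\,ds$$
over $y\in\Gamma_i$. This gives Sobolev's representation
$$Jv(x)=\sum_i\chi_i(x)\int_\Omega K_i(y-x)\,jv(y)\,dy\quad\text{a.e.},$$
with matrix kernels $K_i\in L^1(\mathbb R^N)$.

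Write $K_i=K_i'+K_i''$, where $K_i'$ is a polynomial and $K_i''$ is small in $L^1(\Omega-\Omega)$. Multiply the representation by $Jv(x)$ and integrate. The terms containing $K_i''$ are $\preceq\frac\varepsilon2\|v\|^2$, because $2|jv(x)||jv(y)|\le|jv(x)|^2+|jv(y)|^2$. The other terms form a finite sum of products of two moments. By polarization, this sum equals $|Mv|^2-|M'v|^2$ for two moment maps $M,M'$. Apply (16) to $M'$. □

The next lemma is the basic step of partial regularity theory (compare [17]). We denote by $(\cdot)_\rho$ the mean over a ball $B_\rho$ with fixed centre.

**Lemma B.** *Let $a(x)$ be a measurable symmetric matrix field with $\nu\,\mathrm{Id}\le a\le\Lambda\,\mathrm{Id}$. Let $U\in H^r(B_\rho)$ and $0\le\gamma\in H^1(B_\rho)$ satisfy*
$$\Big|\int aDU\cdot D\varphi\Big|\le C_*\int\big(\gamma|j\varphi|+|DU||J\varphi|\big)\quad\forall\varphi\in H_0^r(B_\rho),\qquad|\nabla\gamma|\le C_*(\gamma+|DU|).$$
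*There are $\theta,\varepsilon\in(0,1)$ and $\kappa\ge1$, depending only on $\nu,\Lambda,C_*,r$ and the dimensions, with the following property. If $\rho\le\varepsilon$ and $(|a-(a)_\rho|)_\rho\le\varepsilon$, then $\Psi(s):=(|DU|^2+\kappa\gamma^2)_s$ satisfies $\Psi(\theta\rho)\le\theta^{-1}\Psi(\rho)$.*

**Proof.** Suppose first that $\int aDU\cdot D\varphi=0$ for all $\varphi$. We claim that there is $C_0$ such that, for each $\theta<1/4$ and all small enough $\varepsilon$,
$$(|DU|^2)_{\theta\rho}\le C_0(|DU|^2)_\rho.$$
For constant $a$, this is the interior estimate, which we may take with constant $C_0/2$. If the claim failed along $\varepsilon\to0$, we could rescale to $\rho=1$, normalize $(|DU|^2)_1=1$, and subtract polynomials of degree less than $r$. A subsequence would converge weakly in $H^r$ to a solution of a constant-coefficient system. By Caccioppoli's inequality the convergence is locally strong, which gives a contradiction.

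In general, by the Lax–Milgram theorem, $U$ differs from such a solution by some $U'\in H_0^r(B_\rho)$ with $(|DU'|^2)_\rho\le C(\gamma^2+\rho^2|DU|^2)_\rho$. Using also Poincaré's inequality for $\gamma$, we find $C_1\ge1$, independent of $\theta$, such that
$$(|DU|^2)_{\theta\rho}\le C_1(|DU|^2)_\rho+C_1\theta^{-N}(\gamma^2+\rho^2|DU|^2)_\rho,$$
$$(\gamma^2)_{\theta\rho}\le2(\gamma^2)_\rho+C_1\theta^{-N}\rho^2(\gamma^2+|DU|^2)_\rho.$$
Choose $\theta=1/(C_1+4)$ and $\kappa=C_1\theta^{-N}$, and then take $\varepsilon$ small. □

**Lemma C** (determining nodes). *Under the assumptions of Theorem 3.3, let $M$ be a moment map, let $R>0$, and set*
$$\mathcal S:=\{w\in\mathcal A:\ \|w\|\le R,\ \ E'(w)=0\text{ on }\mathcal A\cap\ker M\}.$$
*There are balls $B_1,\dots,B_l\subset\Omega$, depending only on the data, $M$ and $R$, such that*
$$\|w-w'\|\le l\,\max_{i\le l}\ \operatorname*{ess\,inf}_{B_i}|J(w-w')|\qquad\forall w,w'\in\mathcal S. \tag{17}$$

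**Proof.** *Step 1: the equations.* The space $\mathcal A\cap\ker M$ is the common kernel in $V$ of finitely many scalar moments $\ell_i$, which we take linearly independent on $V$. Let $\varphi_i\in V$ be a dual family. Every $w\in\mathcal S$ satisfies
$$\int f_\xi(x,jw)\cdot j\varphi=\sum_i\lambda_i(w)\,\ell_i(\varphi)\quad\forall\varphi\in V,\qquad\lambda_i(w):=E'(w)[\varphi_i]. \tag{18}$$
The $\lambda_i$ are bounded and Lipschitz on $\mathcal S$. By (14) and the method of difference quotients, $\mathcal S$ is bounded in $H^{r+1}_{\rm loc}(\Omega)$. Differentiating (18) shows that Lemma B applies to
$$U=\nabla w,\qquad a=f_{zz}(x,jw),\qquad\gamma=1+|jw|.$$

For distinct $w,w'\in\mathcal S$, let $v=(w-w')/\|w-w'\|$. Subtracting their equations gives
$$\int \mathsf B\,jv\cdot j\varphi=\sum_ic_i\ell_i(\varphi)\quad\forall\varphi\in V,\qquad \mathsf B:=\int_0^1f_{\xi\xi}\big(x,jw'+s\,j(w-w')\big)\,ds,$$
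with $|c_i|\le C$. So Lemma B also applies to $U=v$, with $a=\mathsf B_{zz}$ and $\gamma=1+|Jv|$. We use the same constants $\theta,\varepsilon,\kappa$ for the three systems associated with $w$, $w'$ and $v$. Taking $\varphi=v$ gives
$$1\le C\Big(\int|Jv|^2+\sum_i|\ell_i(v)|\Big). \tag{19}$$

*Step 2: decay.* Denote the three quantities of Lemma B, for balls centred at $x$, by $\Psi_w,\Psi_{w'},\Psi_v$. Put
$$\Phi(x,\rho):=\rho^2\big(\Psi_w(\rho)+\Psi_{w'}(\rho)\big).$$
By Poincaré's inequality, $\rho$ and the mean oscillations of $jw$ and $jw'$ on $B_\rho(x)$ are at most $C\sqrt\Phi$. Since $f_{zz}$ is bounded and uniformly continuous, there is $\varepsilon_1>0$ such that $\Phi(x,\rho)\le\varepsilon_1$ implies the smallness conditions of Lemma B for all three systems.

In that case $\Phi(x,\theta\rho)\le\theta\,\Phi(x,\rho)$, so the argument iterates. We obtain $\Psi_v(\theta^i\rho)\le\theta^{-i}\Psi_v(\rho)$ for all $i$. Since $\|v\|=1$, this gives
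$$\int_{B_s(x)}|\nabla Jv|^2\le C(\rho)\,s^{N-1}\qquad(0<s\le\rho). \tag{20}$$

*Step 3: compactness.* Enumerate as $B_1,B_2,\dots$ the balls in $\Omega$ with rational centre and radius. Suppose that (17) fails for every $l$, for some integrand $f_l$ with the given data and some pair $w_l,w_l'$. The normalized differences $v_l$ then satisfy
$$\operatorname*{ess\,inf}_{B_i}|Jv_l|<1/l\qquad(i\le l). \tag{21}$$
Along a subsequence, $v_l\rightharpoonup v$ in $H^r$, and $v\ne0$ by (19). We may also assume that the measures
$$\big(1+|jw_l|^2+|\nabla Dw_l|^2+|jw_l'|^2+|\nabla Dw_l'|^2\big)\,dx$$
converge locally weakly-* to a Radon measure $\tau$ on $\Omega$.

Choose a Lebesgue point $x_0$ of $Jv$ with $Jv(x_0)\ne0$ and $\tau(\overline B_\rho(x_0))=O(\rho^N)$. The last condition holds almost everywhere. For a suitably small fixed $\rho$, and all large $l$, we have $\Phi_l(x,\rho)\le\varepsilon_1$ for every $x\in B_\rho(x_0)$.

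By (20) and Morrey's growth theorem, $Jv_l$ is bounded in $C^{0,1/2}$ near $x_0$. It therefore converges uniformly to $Jv$ there. So $|Jv_l|$ is bounded away from zero on some fixed ball $B_i$, which contradicts (21). □

**Proof of Theorem 3.3.** All constants below depend only on the data.

*Step 1: convexity for given moments.* By (14), with $c=\nu/8$,
$$f(x,\xi+\xi')-f(x,\xi)-f_\xi(x,\xi)\cdot\xi'\ge2c|\xi'|^2-C|t'|^2.$$
Lemma A provides a moment map $M$ with $C\int|Jv|^2\preceq c\|v\|^2+|Mv|^2$. For a vector $b$, set $F_b(u):=E(u)+|Mu-b|^2$. Then, for each $w\in\mathcal A$,
$$F_b(u)-F_b(w)-F_b'(w)[u-w]\succeq c\|u-w\|^2.$$
In particular, $F_b$ is strongly convex. It has a unique minimizer $w_b\in\mathcal A$, which is continuous in $b$, and
$$E(u)+|Mu-b|^2\succeq E(w_b)+c\|u-w_b\|^2.$$

Let $\bar u$ be a minimizer of $E$, which exists by the direct method. By (2), there is $R$ such that $\|\bar u\|\le R$, and such that $E(w)-\mathcal I\ge\frac\alpha2\|w-\bar u\|^2$ whenever $\|w\|>R$. Put $\bar w_b:=w_b$ if $\|w_b\|\le R$, and $\bar w_b:=\bar u$ otherwise. In both cases $\bar w_b$ belongs to the set $\mathcal S$ of Lemma C, and
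$$E(u)-\mathcal I+|Mu-b|^2\succeq c'\|u-\bar w_b\|^2. \tag{22}$$
The constant $c'>0$ and the number of points are independent of $b$.

*Step 2: reconstruction from nodes.* Take the balls of Lemma C and set $Y:=B_1\times\dots\times B_l$. For $y\in Y$ and $s\in T^l$, put $d_w(y,s):=\max_i|Jw(y_i)-s_i|$. We construct a Borel map $\hat w:Y\times T^l\to\mathcal S$ such that, for each $w\in\mathcal S$,
$$\|\hat w(y,s)-w\|\le3l\,d_w(y,s)\qquad\text{for a.e. }y\text{ and all }s. \tag{23}$$

Enumerate a countable dense subset $\mathcal S_0$ of the closed set $\mathcal S$. By (17), for $y$ outside a null set,
$$\|w-w'\|\le l\,(d_w+d_{w'})\qquad\forall w,w'\in\mathcal S_0.$$
On that null set put $\hat w=\bar u$. Elsewhere, let $d=\inf_{\mathcal S_0}d_w$. If $d>0$, let $\hat w$ be the first $w\in\mathcal S_0$ with $d_w\le2d$. If $d=0$, the first elements with $d_w\le1/i$, for $i=1,2,\dots$, form a Cauchy sequence, and we let $\hat w$ be its limit.

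This gives (23) for $w\in\mathcal S_0$. For a general $w\in\mathcal S$, approximate it by elements of $\mathcal S_0$ whose jets converge almost everywhere.

*Step 3: estimating the moments.* Choose $y\in Y$ and $\mathbf x\in\Omega^n$ uniformly and independently, with $n$ to be fixed below. Set
$$\hat w:=\hat w(y,Ju(y)),\qquad b:=M\hat w+M_{\mathbf x}(u-\hat w),$$
$$A(u):=\mathbb E\|u-\hat w\|^2,\qquad B(u):=\mathbb E\|u-\bar w_b\|^2.$$
Since $Mu-b=(M-M_{\mathbf x})(u-\hat w)$, averaging (22) and using (15) gives
$$E-\mathcal I+\frac{C_M}nA\succeq c'B. \tag{24}$$

Now take an independent copy $y'$ of $y$, and put $\hat w':=\hat w(y',Ju(y'))$. It has the same law as $\hat w$, and $y'$ is independent of $b$. Using (23) with $w=\bar w_b$, we get
$$\begin{aligned}A=\mathbb E\|u-\hat w'\|^2&\preceq2B+2\,\mathbb E\|\bar w_b-\hat w'\|^2\\&\preceq2B+18\,l^2\,\mathbb E\sum_{i\le l}|J(u-\bar w_b)(y_i')|^2\ \preceq\ C'B.\end{aligned}$$
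In the middle inequality, the density may be negative for $y'$ in a null set depending on $b$. We replace it by its positive part, which does not change its integral along any $u$.

The constant $C'=2+18l^2\sum_i|B_i|^{-1}$ is independent of $n$. Choose $n\ge C_MC'/c'$. Then (24) yields $E-\mathcal I\succeq0$, with a number of points that depends only on the data. □

### 3.3. The number of points cannot be fixed

**Theorem 3.4.** *Let $N\ge2$, $mr\ge2$ and $\mathcal A=W_0^{r,2}(\Omega;\mathbb R^m)$. For every $k$ there is a nonnegative $W\in C^\infty(\mathbb R^N\times\mathbb R^m)$, constant outside a compact set, such that*
$$E(u)=\int_\Omega|\nabla^ru|^2+W(x,u)$$
*satisfies $\mathcal I_k^*<\mathcal I$.*

By Remark 2 and Theorem 3.3, each of these problems has a calibration with more points.

**Proof.** *Step 1: a parity system.* Draw in $\Omega$ a planar square grid with $n\times n$ vertices, where $n=4k+1$. Choose signs $c_a$ at the vertices with $\prod_ac_a=-1$. For signs $s=(s_e)$ on the edges, consider the equations
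$$\prod_{e\ni a}s_e=c_a. \tag{25}$$
Each edge has two endpoints, so every $s$ violates an odd number of these equations. Reversing the signs along a path changes the validity of (25) only at its two ends. Hence, for each $a$, some assignments violate exactly the equation at $a$. Let $\mu_a$ be the uniform probability on those assignments.

Let $F$ be a set of fewer than $n$ edges. After $F$ is removed, at least one row and one column remain intact, and all intact rows and columns lie in a single component $C(F)$. Reversing signs along a path in $C(F)$ shows that the marginal of $\mu_a$ on $F$ is the same for all $a\in C(F)$. Call it $\mu^F$.

These marginals are consistent, because $F'\subset F$ implies $C(F)\subset C(F')$. Moreover, if $F$ contains all edges at a vertex $a$, then $a\notin C(F)$, so the equation at $a$ holds $\mu^F$-almost surely.

Define a signed measure $\tau$ on the set of assignments through its Fourier–Walsh coefficients:
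$$\int\prod_{e\in F}s_e\,d\tau:=\begin{cases}\int\prod_{e\in F}s_e\,d\mu^F&\text{if }|F|<n,\\0&\text{otherwise.}\end{cases}$$
It has total mass $1$. By consistency, its marginal on each set $F$ with $|F|<n$ is the probability $\mu^F$.

*Step 2: encoding the signs.* Choose cut-off functions $\chi_e\in C_c^\infty(\Omega)$ equal to $1$ near the closed edge $e$. Take their supports so narrow that, for each $x$, all edges $e$ with $x\in\operatorname{supp}\chi_e$ meet a common vertex $a(x)$. We take $a(x)=a$ near each vertex $a$. Set
$$u_s:=\sum_es_e\chi_e\pi_e,$$
where the $\pi_e$ are $\mathbb R^m$-valued polynomials of degree less than $r$. We choose them so that
$$Ju_s(x)\ne Ju_{s'}(x)\qquad\text{whenever }x\in e\text{ and }s_e\ne s'_e. \tag{26}$$

This is possible. A failure of (26) means that
$$J\pi_e(x)=\sum_{e'\ne e}\epsilon_{e'}J(\chi_{e'}\pi_{e'})(x)$$
for some $x\in e$ and some $\epsilon_{e'}\in\{0,\pm1\}$. The map $\pi\mapsto J\pi(x)$ is an isomorphism onto $T$. So, when the other polynomials are fixed, the bad choices of $\pi_e$ lie on finitely many smooth curves. These are negligible, because $mr\ge2$ implies $\dim T\ge2$. By Fubini's theorem, almost every family $(\pi_e)$ works.

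By continuity, (26) holds on the closure of a connected open neighbourhood $U_e\subset\Omega$ of $e$. Choose disjoint open balls $B_a\subset\bigcap_{e\ni a}U_e$ around the vertices, with $a(x)=a$ on $B_a$. Consider the compact set
$$\mathcal K:=\{(x,u_s(x)):\ x\in\overline\Omega,\ s\text{ satisfies the equation at }a\text{ if }x\in B_a\}.$$
Let $W_0\ge0$ be smooth, constant outside a compact set, and with zero set $\mathcal K$. We take $W=\lambda W_0$ with $\lambda$ large.

*Step 3: $\mathcal I\to\infty$ as $\lambda\to\infty$.* Otherwise, by compactness, some $u\in H_0^r$ satisfies $(x,u(x))\in\mathcal K$ almost everywhere. By locality of weak derivatives, $Ju=Ju_s$ a.e. on $\{u=u_s\}$.

By (26), there is a smooth compactly supported function $\beta_e$ such that $\beta_e(x,Ju_s(x))=s_e$ on $\overline{U_e}$ for every $s$. The function $\beta_e(x,Ju(x))$ belongs to $H^1(U_e)$ and takes only the values $\pm1$. It is therefore a constant $\bar s_e$. Looking at each ball $B_a$, we see that $\bar s$ solves all the equations (25), which is impossible.

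*Step 4: $\mathcal I_k^*$ stays bounded.* Suppose that $E-c=\langle P,\cdot\rangle$ with $P\ge0$ on $X^k$. For fixed $x_1,\dots,x_k$, the jets $ju_s(x_i)$ depend on at most $4k<n$ signs. The marginal of $\tau$ on those signs is nonnegative. Hence
$$\int\big(E(u_s)-c\big)\,d\tau(s)\ge0.$$
On the other hand, $W_0(x,u_s(x))$ depends only on the signs at $a(x)$, and it vanishes when the equation at $a(x)$ holds. So its $\tau$-integral is zero for every $x$. By (4),
$$\mathcal I_k^*\le\int\!\!\int_\Omega|Du_s|^2\,dx\,d\tau(s).$$
This bound is independent of $\lambda$, and Step 3 completes the proof. □

**Remark 4.** The number $k$ in Theorem 3.3 is not explicit, because Lemma C is proved by compactness. We do not know its optimal dependence on the data.

## References

[1] G. Alberti, G. Bouchitté, G. Dal Maso, The calibration method for the Mumford–Shah functional and free-discontinuity problems, Calc. Var. Partial Differ. Equ. 16 (2003) 299–333.

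[2] J.M. Ball, J.C. Currie, P.J. Olver, Null Lagrangians, weak continuity, and variational problems of arbitrary order, J. Funct. Anal. 41 (1981) 135–174.

[3] J.M. Ball, B. Kirchheim, J. Kristensen, Regularity of quasiconvex envelopes, Calc. Var. Partial Differ. Equ. 11 (2000) 333–359.

[4] G. Bouchitté, I. Fragalà, Duality for non-convex variational problems, C. R. Acad. Sci. Paris, Ser. I 353 (2015) 375–379.

[5] G. Bouchitté, I. Fragalà, A duality theory for non-convex problems in the calculus of variations, Arch. Ration. Mech. Anal. 229 (2018) 361–415.

[6] A. Chernyavsky, J.J. Bramburger, G. Fantuzzi, D. Goluskin, Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization, arXiv:2110.03079.

[7] J.R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985) 21–31.

[8] G. Fantuzzi, F. Fuentes, Global minimization of polynomial integral functionals, arXiv:2305.18801.

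[9] G. Fantuzzi, I. Tobasco, Sharpness and non-sharpness of occupation measure bounds for integral variational problems, arXiv:2207.13570.

[10] C. Foias, R. Temam, Determination of the solutions of the Navier–Stokes equations by a set of nodal values, Math. Comp. 43 (1984) 117–133.

[11] I. Fonseca, S. Müller, A-quasiconvexity, lower semicontinuity, and Young measures, SIAM J. Math. Anal. 30 (1999) 1355–1390.

[12] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theor. Comput. Sci. 259 (2001) 613–622.

[13] D. Henrion, M. Korda, M. Kružík, R. Ríos-Zertuche, Occupation measure relaxations in variational problems: the role of convexity, arXiv:2303.02434.

[14] M. Korda, R. Ríos-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.

[15] J. Kristensen, Lower semicontinuity in spaces of weakly differentiable functions, Math. Ann. 313 (1999) 653–710.

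[16] N.G. Meyers, Quasi-convexity and lower semi-continuity of multiple variational integrals of any order, Trans. Amer. Math. Soc. 119 (1965) 125–149.

[17] C.B. Morrey, Partial regularity results for non-linear elliptic systems, J. Math. Mech. 17 (1968) 649–670.

[18] T. Pock, D. Cremers, H. Bischof, A. Chambolle, Global solutions of variational models with convex regularization, SIAM J. Imaging Sci. 3 (2010) 1122–1145.

[19] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.
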